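\documentclass{article}
\usepackage[letterpaper, textwidth=5.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{On the finite-time blow-up of the asymmetrically-weighted Hermite method for the Vlasov--Poisson system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the classical Petrov--Galerkin approximation of the periodic one-dimensional Vlasov--Poisson (VP) system by $N+1$ asymmetrically-weighted (AW) Hermite functions with a fixed weight, space and time being continuous. We prove that, for every $N\ge1$, it blows up in finite time for a dense open set of signed initial data in $L^1$. Every datum lies within distance $O(\log(N+1)/\tau)$ of a smooth datum that blows up by time $\tau$. Diagonal artificial collisions that conserve mass and momentum never restore global existence for all data. Without collisions and for large $N$, blow-up also occurs, after a long time, for positive analytic data within $(2/3)^N$ of the Maxwellian, although the exact solutions are then Landau damped. These data depend on $N$ and are built with the Gram matrix of the AW Hermite functions. The mechanism is a Riccati equation for the electric field along the characteristics of the truncated system.
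\end{abstract}

\tableofcontents

\section{Introduction}

Hermite expansions have been used to discretize the velocity variable of kinetic equations since the 1960s \cite{armstrong}. Let $M(v)=(2\pi)^{-1/2}e^{-v^2/2}$, and let $(h_n)_{n\ge0}$ be the Hermite polynomials with positive leading coefficients and
\[
\int_\R h_nh_m\,M\,dv=\delta_{nm}.
\]
The AW Hermite functions are $\psi_n=(2\pi)^{1/4}h_nM$. We write $V_N$ for the span of $\psi_0,\dots,\psi_N$, and $\Pi_N$ for the projection onto $V_N$ that preserves the moments of order at most $N$. We are interested in their use for the VP system on $\T=\R/L\mathbb Z$,
\begin{equation}\label{eq:vp}
\partial_tf+v\,\partial_xf+E\,\partial_vf=0,\qquad
\partial_xE=\rho-\rho_0,\qquad \int_\T E\,dx=0,
\end{equation}
where $\rho=\int f\,dv$ and $\rho_0$ is the mean of $\rho$. The Petrov--Galerkin method sets $f_N=\sum_{n=0}^Nu_n(t,x)h_n(v)M(v)$ and solves
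\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
&\partial_tu_n+\sqrt n\,\partial_xu_{n-1}+\sqrt{n+1}\,\partial_xu_{n+1}
 =\sqrt n\,E\,u_{n-1}-\nu_nu_n,\qquad 0\le n\le N,\\
&\partial_xE=u_0-\rho_0,\qquad \int_\T E\,dx=0,\qquad u_{-1}=u_{N+1}=0 .
\end{aligned}\right.
\end{equation}
The constants $\nu_n$ describe an optional artificial collision term. Throughout,
\[
N\ge1,\qquad \nu_0=\nu_1=0,\qquad 0\le\nu_n\le\nu,
\]
and $\nu=0$ is the collisionless method. A basis with any other fixed temperature or drift reduces to this one by a dilation of $(x,v,E)$ and a Galilean transformation.

The goal of this article is to decide whether the solutions of \eqref{eq:scheme} exist for all time, as the smooth nonnegative solutions of \eqref{eq:vp} do. The answer is negative in three ways.
\begin{itemize}
\item For $\nu=0$ and every $N$, the data with a global solution are nowhere dense in $L^1(\T;V_N)$ (Theorem~\ref{thm:generic}(i)).
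\item For every $N$, $\nu$ and $\tau>0$, each datum lies within $L^1(dx\,dv)$-distance $C_*(\nu+1/\tau)\log(N+1)$ of a smooth datum that blows up by time $\tau$. The constant $C_*$ is absolute (Theorem~\ref{thm:generic}(ii)).
\item For $\nu=0$ and large $N$, there are positive analytic functions $f^0$ with $|f^0/M-1|\le(2/3)^N$ on a complex strip such that the solution issued from $\Pi_Nf^0$ blows up (Theorem~\ref{thm:maxwellian}).
\end{itemize}
In the first two statements no sign is imposed on the data, and the perturbations are narrow in $x$. In the third, the blow-up time is long. In all three the data depend on $N$, so nothing is claimed about the limit $N\to\infty$ for a fixed datum on a fixed time interval.

The question comes from numerical practice. For $N\ge2$ and $\nu_2=0$, the method conserves mass, momentum and energy. It has nevertheless been regarded as unstable since the work of Holloway \cite{holloway} and of Schumer and Holloway \cite{schumer}. Several remedies have been analyzed: artificial collisions \cite{funaro}, a weight that evolves with the electric field \cite{bf1,bf2}, and Galerkin formulations based on the Gram matrix of the $\psi_n$ \cite{daidespres,daigalerkin,daiconv,daigram}. The instability itself is less well understood. The analyses of Dai and Despr\'es \cite{daidespres} and of Dai \cite{daigalerkin} show that truncation destroys a skew-symmetry. Their examples use a prescribed field, constant in $x$, for which the truncated solution is global and grows polynomially. As Koshkarov et al.\ \cite[Section~6.2]{koshkarov} point out, the lack of a stability estimate does not by itself imply blow-up.

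For $N=1$, system \eqref{eq:scheme} reduces to $E_{tt}-E_{xx}+EE_x+\rho_0E=0$. The closest earlier blow-up result that we know is that of Escudero \cite{escudero} for a relative of this equation, the hyperbolic Burgers equation on the line, with large compactly supported data. We know of no such result for $N\ge2$.

Our proofs adapt several classical ideas. Isolating a Riccati equation along one characteristic family goes back to John \cite{john}. The null condition and the $L^1$ estimates of transversal interactions for semilinear systems are those of Tartar \cite{tartar}. Our quadratic change of unknowns is a normal form in the spirit of Shatah \cite{shatah}, and the choice of an extremal point in Proposition~\ref{prop:criterion} is akin to the doubling lemma of \cite{pqs}. The positive data of Theorem~\ref{thm:maxwellian} rely on Dai's factorization of the inverse Gram matrix \cite{daigram}.

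Section~\ref{sec:system} derives the Riccati equation, and Section~\ref{sec:criteria} turns it into blow-up criteria. Generic data are treated in Section~\ref{sec:generic} and data near the Maxwellian in Section~\ref{sec:maxwellian}. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:technical} contains three computations with Hermite polynomials, and Appendix~\ref{app:fourier} gives a consequence for the Fourier--Hermite method.

\section{Hermite moment system}\label{sec:system}

Unless it is called absolute, a constant $C$ may depend on $N$, $L$ and $\nu$.

\subsection{Nodal form}

Let $v_0<\dots<v_N$ be the zeros of $h_{N+1}$, let $\ell_i$ be the associated Lagrange polynomials, and let $w_i=\int\ell_iM\,dv$ be the Gauss weights. Recall that
\begin{equation}\label{eq:cd}
\frac{\ell_i(v)}{w_i}=\sum_{n=0}^Nh_n(v_i)h_n(v)
=\sqrt{N+1}\,\frac{h_N(v_i)h_{N+1}(v)}{v-v_i}.
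\end{equation}
We identify $f_N$ with the vector $g=(g_i)_{0\le i\le N}$, where $g_i=\int f_N\ell_i\,dv$. Thus $u_n=\sum_ig_ih_n(v_i)$, and the canonical basis vector $\be_i$ corresponds to $\ell_iM/w_i\in V_N$.

By \eqref{eq:cd}, $\int(v-v_i)\ell_if_N\,dv=0$. Testing \eqref{eq:scheme} with $\ell_i$ therefore gives the classical diagonal form
\begin{equation}\label{eq:nodal}
X_ig_i=E\,(Dg)_i-(\Gamma g)_i,\qquad X_i:=\partial_t+v_i\partial_x,
\end{equation}
where $D_{ik}=\ell_i'(v_k)$ and $\Gamma_{ik}=w_i\sum_n\nu_nh_n(v_i)h_n(v_k)$. We have
\begin{equation}\label{eq:sums}
\sum_iD_{ik}=0,\qquad \sum_iv_iD_{ik}=1,\qquad
\sum_i\Gamma_{ik}=\sum_iv_i\Gamma_{ik}=0,\qquad 0\le\Gamma_{kk}\le\nu .
\end{equation}
The Hermite equation $h_{N+1}''-vh_{N+1}'+(N+1)h_{N+1}=0$ gives
\begin{equation}\label{eq:diag}
D_{jj}=\sum_{k\ne j}\frac1{v_j-v_k}=\frac{v_j}2 .
\end{equation}

Let $\rho=\sum g_i$ and $J=\sum v_ig_i$. By \eqref{eq:sums}, their means $\rho_0$ and $J_0$ are conserved, and $\partial_tE=J_0-J$. Hence
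\begin{equation}\label{eq:XE}
X_iE=\sum_k(v_i-v_k)g_k+c_i,\qquad c_i:=J_0-v_i\rho_0 .
\end{equation}

\begin{lemma}[Cauchy problem]\label{lem:cauchy}
Every datum in $L^1(\T;V_N)$ has a unique maximal solution $g\in C([0,t^*);L^1)$, which is smooth if the datum is smooth. For each $\tau$, the set of data with $t^*>\tau$ is open, and $g(\tau)$ depends continuously on the datum in this set. If $t^*<\infty$, then
\[
\lim_{t\to t^*}\|g(t)\|_{L^1}=\infty,\qquad \int_0^{t^*}\|E(t)\|_{L^\infty}\,dt=\infty .
\]
\end{lemma}
\begin{proof}
Free transport is a strongly continuous group of isometries of $L^1$, and $\|E\|_{L^\infty}\le C\|g\|_{L^1}$. The right-hand side of \eqref{eq:nodal} is thus Lipschitz on bounded subsets of $L^1$, and the Picard theory applies. Gronwall's lemma bounds $\|g\|_{L^1}$ in terms of $\int\|E\|_{L^\infty}dt$. Regularity propagates by induction on $k$, since $\|E\,Dg\|_{W^{k,1}}\le C_k\|g\|_{W^{k-1,1}}\|g\|_{W^{k,1}}$.
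\end{proof}

We call $t^*$ the lifespan, and we say that the solution blows up if $t^*<\infty$.

The following flux inequality will be used repeatedly. Suppose that a region $\Omega\subset\{t\ge0\}$ contains the backward $X_i$-characteristic of each of its points. If $\mathcal C\subset\Omega$ is a segment transversal to $X_i$, integration along the characteristics gives
\begin{equation}\label{eq:flux}
\int_{\mathcal C}|z|\,|dx-v_i\,dt|\le\int_{\Omega\cap\{t=0\}}|z|\,dx+\iint_\Omega|X_iz|\,dx\,dt .
\end{equation}

\subsection{Riccati equation for the electric field}

Fix a node $j$. For $i\ne j$, set
\[
\chi_i=\frac{D_{ij}}{v_i-v_j},\qquad
\varphi_i(E)=\frac{\chi_i}2E^2-\frac{\Gamma_{ij}}{v_i-v_j}E,\qquad
r_i=g_i-\varphi_i(E).
\]
We write $|r|=\sum_{i\ne j}|r_i|$ and
\[
a=a_j:=D_{jj}/2=v_j/4 .
\]
The unknowns $(E,r)$ satisfy a closed system in which $g_j$ does not appear.

\begin{lemma}[Reduced system]\label{lem:reduced}
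Smooth solutions satisfy
\begin{align}
X_jE&=aE^2-\Gamma_{jj}E+\sum_{k\ne j}(v_j-v_k)r_k+c_j,\label{eq:riccati}\\
X_ir_i&=\sum_{k\ne j}\big[ED_{ik}-\Gamma_{ik}-(v_i-v_k)\varphi_i'(E)\big]\big(r_k+\varphi_k(E)\big)-c_i\varphi_i'(E).\label{eq:r}
\end{align}
In particular, with $C$ depending also on a bound for $|\rho_0|+|J_0|$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
|X_jE-aE^2|&\le C(1+|E|+|r|),\\
|X_ir_i-\gamma_iE^3|&\le C(1+|E|)(1+|E|+|r|),
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma_i=-\frac{D_{ij}}4\Big(N-\frac6{(v_i-v_j)^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:sums}, $\sum_{k\ne j}(v_j-v_k)\varphi_k(E)=aE^2-\Gamma_{jj}E$. Inserting $g_k=r_k+\varphi_k(E)$ in \eqref{eq:XE} gives \eqref{eq:riccati}. Next, expand $X_ir_i=X_ig_i-\varphi_i'(E)X_iE$ with \eqref{eq:nodal} and \eqref{eq:XE}. The coefficient of $g_j$ is
\[
ED_{ij}-\Gamma_{ij}-(v_i-v_j)\varphi_i'(E)=0,
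\]
which gives \eqref{eq:r}. The coefficient of $E^3$ in \eqref{eq:r} is computed in Lemma~\ref{lem:gamma}.
\end{proof}

\begin{Remark}
The quadratic term in \eqref{eq:riccati} comes from the diagonal entry $D_{jj}$. In the Galerkin method of \cite{daigalerkin}, the acceleration matrix is skew-symmetric in an $L^2(dv)$-orthonormal eigenbasis of the transport matrix. Its diagonal entries vanish, and this term is absent.
\end{Remark}

\section{Blow-up criteria}\label{sec:criteria}

Equation \eqref{eq:riccati} alone does not imply blow-up. If $E$ grows like $(t^*-t)^{-1}$, the cubic source in \eqref{eq:r} can make $r$ as large as $E^2$. We gain a small factor by working on lines that are almost parallel to the fastest characteristic, which all the other characteristics cross quickly.

\subsection{Fastest node}

Here $j=N$. We set $d_i=v_N-v_i$ and $R=3d_0+1$.

\begin{proposition}\label{prop:criterion}
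For every $K$ there is $\eta\in(0,1)$ with the following property. Let $\Lambda>1/\eta$ and $x_0\in\R$, and set $I=[x_0,x_0+R/\Lambda]$. Suppose that a datum satisfies $|\rho_0|+|J_0|<K$ and
\begin{equation}\label{eq:hyp}
\begin{gathered}
aE(x_0)>\Lambda,\qquad aE>-\eta\Lambda\ \text{ on }I,\qquad \|r\|_{L^1(I)}<\eta\Lambda,\\
aE<\eta\Lambda\ \text{ on }[x_0+\eta/\Lambda,\,x_0+R/\Lambda].
\end{gathered}
\end{equation}
Then $t^*\le3/\Lambda$.
\end{proposition}

\begin{proof}
Suppose that $t^*>3/\Lambda$. This condition and the hypotheses are open in $L^1$, so we may assume that the solution is smooth. Set
\[
\xi=\Lambda(x-x_0-v_Nt),\qquad U=aE/\Lambda,\qquad z=r/\Lambda^2,
\]
and write $t$ for the rescaled time $\Lambda t$. Since $1/\Lambda<\eta$, \eqref{eq:bounds} gives
\begin{equation}\label{eq:rescaled}
\begin{aligned}
|\partial_tU-U^2|&\le C\big(\eta(\eta+|U|)+|z|\big),\\
|(\partial_t-d_i\partial_\xi)z_i|&\le C(\eta+|U|)\big((\eta+|U|)^2+|z|\big)
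\end{aligned}
\end{equation}
on $\Omega=\{0\le t\le3,\ 0\le\xi\le R-d_0t\}$. Moreover $\|z(0)\|_{L^1(0,R)}<\eta$. Let $G\ge10$ be a large number, and set
\[
\bar\sigma=2+GR,\qquad \eta=\frac1{G\bar\sigma}.
\]
The constants $C$ in this proof do not depend on $G$.

\emph{Step 1: choice of a point.}
The function $t-G\xi+2/U$ attains its minimum $s$ over $\Omega\cap\{U>0\}$ at some point $P=(t_P,\xi_P)$. Evaluating it at the origin gives $s<2$. Define
\[
\sigma=s-t+G\xi,\qquad \Omega^+=\Omega\cap\{\sigma>0\}.
\]
Then $P\in\Omega^+$ and $U\le2/\sigma$ on $\Omega^+$, with equality at $P$. We also have $\sigma\le\bar\sigma$, so that $\eta\le1/(G\sigma)$ on $\Omega^+$.

\emph{Step 2: the error in the Riccati equation.}
We claim that, for $G$ large enough and all $(t_1,\xi_1)\in\Omega^+$,
\begin{equation}\label{eq:error}
\int_0^{t_1}|\partial_tU-U^2|(t,\xi_1)\,dt\le\frac1{10\,\sigma_1},\qquad \sigma_1:=\sigma(t_1,\xi_1).
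\end{equation}
Consider the backward cone
\[
\Delta=\{0\le t\le t_1,\ \xi_1\le\xi\le\xi_1+d_0(t_1-t)\}\subset\Omega .
\]
On $\Delta$ we have $\sigma=\sigma_1+(t_1-t)+G(\xi-\xi_1)$. Hence the level segment $\Delta\cap\{\sigma=\varsigma\}$ has length at most $\varsigma/G$ in the variable $\xi$. For $\varsigma\ge\sigma_1$, let
\[
W(\varsigma)=\eta+\sum_{i<N}\iint_{\Delta\cap\{\sigma>\varsigma\}}|(\partial_t-d_i\partial_\xi)z_i|\,d\xi\,dt .
\]
Since $\sigma$ increases along backward characteristics, \eqref{eq:flux} gives
\begin{equation}\label{eq:twoflux}
(1+Gd_i)\int_{\Delta\cap\{\sigma=\varsigma\}}|z_i|\,d\xi\le W(\varsigma),\qquad
d_i\int_0^{t_1}|z_i(t,\xi_1)|\,dt\le W(\sigma_1).
\end{equation}

Assume for the moment that $U\ge-2/\sigma$ on $\Delta$, except possibly at the vertex. Then $\eta+|U|\le3/\sigma$ there. From \eqref{eq:rescaled} and \eqref{eq:twoflux},
\[
-W'(\varsigma)\le\frac CG\Big(\frac1{\varsigma^2}+\frac{W(\varsigma)}\varsigma\Big),\qquad W(\bar\sigma)=\eta .
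\]
If $C/G\le1/2$, we multiply by $\varsigma^{C/G}$ and integrate to find
\[
W(\sigma_1)\le\frac{\eta\bar\sigma+2C/G}{\sigma_1}=\frac{1+2C}{G\sigma_1}.
\]
By \eqref{eq:rescaled} and \eqref{eq:twoflux}, the integral in \eqref{eq:error} is then at most $C/(G\sigma_1)$. We fix $G$ so large that \eqref{eq:error} follows. It implies
\begin{equation}\label{eq:lower}
U(t_1,\xi_1)\ge-\eta-\frac1{10\sigma_1}\ge-\frac1{5\sigma_1}.
\end{equation}

To remove the temporary assumption, suppose that the compact set $\Omega^+\cap\{\sigma U\le-2\}$ is not empty. Take a point of this set where $\sigma$ is largest. The assumption holds on its backward cone, so \eqref{eq:lower} holds at that point, a contradiction. This proves \eqref{eq:error} on all of $\Omega^+$.

\emph{Step 3: conclusion.}
On a line $\xi=\text{const}\ge\eta$ we have $|U|<\eta$ at $t=0$. As long as $|U|\le1/(2\sigma)$ on this line, \eqref{eq:error} gives
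\[
|U|\le\frac1{10\sigma}+\frac1{10\sigma}+\frac1{4\sigma}<\frac1{2\sigma}.
\]
This bound therefore persists in $\Omega^+$, and so $\xi_P<\eta$. With $\sigma_P=\sigma(P)$, it follows that $t_P+\sigma_P=s+G\xi_P<3$. The segment $\xi=\xi_P$, $t_P\le t\le t_P+\frac34\sigma_P$ thus lies in $\Omega^+$. On it $\sigma\ge\sigma_P/4$, and \eqref{eq:error} gives
\[
U(t,\xi_P)\ge\frac8{5\sigma_P}+\int_{t_P}^tU(t',\xi_P)^2\,dt' .
\]
No continuous function satisfies this inequality up to time $t_P+\frac58\sigma_P$. This is the desired contradiction.
\end{proof}

\subsection{Narrow pulses}

Estimates that are almost uniform in $N$ require nodes of order one. A pulse on such a node emits a thin layer of charge into the fastest component. If this charge is negative, Proposition~\ref{prop:criterion} applies to the layer.

\begin{defi}
A node $j$ is admissible if $j=N$, or if $v_j>0$, $N-j$ is odd and $N(v_N-v_j)^2>6$. A smooth datum is a $(K,\alpha)$-pulse on the node $j$ if there is an interval $I\subset\T$ of length at most $\alpha$ such that
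\begin{gather*}
|\rho_0|+|J_0|+\|r\|_{L^1(\T)}+\|g_j\|_{L^1(\T\setminus I)}<K,\\
E\ge-K\ \text{ on }\T,\qquad E\le K\ \text{ on }\T\setminus I,\qquad
\int_I|E|\,dx\le\alpha,\qquad \max E\ge\frac1\alpha .
\end{gather*}
\end{defi}

For $j<N$, the number $D_{Nj}=\ell_N'(v_j)$ has the sign of $(-1)^{N-j-1}$. By \eqref{eq:gamma}, $\gamma_N<0$ for every admissible $j<N$.

\begin{proposition}\label{prop:pulse}
Let $j$ be admissible and let $K,\tau>0$. There is $\alpha>0$ such that every $(K,\alpha)$-pulse on the node $j$ has $t^*\le\tau$. If $j=N$, then $t^*\le\tau$ holds on an $L^1$-neighborhood of each such pulse.
\end{proposition}

\begin{proof}
If $j=N$, let $x_0$ be a maximum point of $E$. The open conditions \eqref{eq:hyp} hold if we first choose $\Lambda\ge3/\tau$ large and then $\alpha$ small.

Let $j<N$, and suppose that there are pulses with $t^*>\tau$ and $\alpha\to0$. Translate so that $I=[0,\eps]$, with $\eps\le\alpha$, and regard the solution as periodic on $\R$. Set
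\[
t_1=\sqrt\alpha,\qquad c=4(v_N-v_j)/a,\qquad \Sigma=\{0\le x-v_jt\le\eps\}.
\]
For $-c\alpha\le\zeta\le\eps$, define
\[
\Omega_\zeta=\{0\le t\le t_1,\ \zeta+v_Nt\le x\le L/2+v_0t\},\qquad
\mathcal I(\zeta)=\iint_{\Sigma\cap\Omega_\zeta}|E|^3 .
\]
The region $\Omega_\zeta$ contains all backward characteristics of its points. For small $\alpha$ it meets no other periodic copy of $\Sigma$, and $t=O(\alpha)$ on $\Sigma\cap\Omega_\zeta$. Fix $B\ge1$. Below, $C$ may depend on $K$ but not on $B$, and $o(1)$ refers to $\alpha\to0$ with $B$ fixed.

\emph{Step 1.} We claim that $\mathcal I(\zeta)\le B$ implies, for small $\alpha$,
\begin{gather}
\int|r|\,dt\le CB\quad\text{on each $X_j$-characteristic in }\Omega_\zeta,\label{eq:p1}\\
E\ge-CB\ \text{ on }\Omega_\zeta,\qquad E\le CB\ \text{ on }\Omega_\zeta\setminus\Sigma,\label{eq:p2}\\
\sum_{i\ne j}\iint_{\Omega_\zeta}\big|X_ir_i-\gamma_i\mathbf 1_\Sigma|E|^3\big|=o(1).\label{eq:p3}
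\end{gather}
Truncate $\Omega_\zeta$ at the largest time for which
\begin{equation}\label{eq:boot}
\sum_{i\ne j}\iint|X_ir_i|\le1+B\sum_{i\ne j}|\gamma_i| ,
\end{equation}
and work in the truncated region. By \eqref{eq:flux}, \eqref{eq:p1} holds there, and $\|r\|_{L^1}\le CB$ on each time slice. From \eqref{eq:bounds},
\begin{equation}\label{eq:twosided}
\tfrac a2E^2-C(1+|r|)\le X_jE\le2aE^2+C(1+|r|).
\end{equation}
Since $t_1\to0$, this gives \eqref{eq:p2}.

Let $E^*(\xi)$ be the supremum of $|E|$ on the part of the line $x-v_jt=\xi$ that lies in the region, or zero if this part is empty. By \eqref{eq:twosided}, $E^*\le|E(0,\xi)|+CB+2a\int E^2dt$. H\"older's inequality yields
\[
\int_0^\eps E^*\,d\xi\le\alpha+CB\eps+2a(\eps t_1)^{1/3}B^{2/3}=o(1).
\]
With \eqref{eq:p1}, this shows that $\iint_\Sigma(1+|E|)|r|=o(1)$. We also have $\iint_\Sigma(1+|E|)^2=o(1)$ by H\"older's inequality, and $\iint_\Sigma(|E|^3-E^3)=o(1)$ by \eqref{eq:p2}. Outside $\Sigma$ the field is bounded, $r$ is bounded in $L^1$, and the time interval shrinks to a point. Hence \eqref{eq:bounds} gives \eqref{eq:p3} in the truncated region. Inequality \eqref{eq:boot} is then strict, so this region is all of $\Omega_\zeta$.

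Since $\mathcal I(\eps)=0$, we may apply the claim with $\zeta=\eps$ and $B=1$. Thus
\begin{equation}\label{eq:ahead}
|E|\le C\quad\text{on }\Omega_\eps .
\end{equation}

\emph{Step 2.} We have $\mathcal I(-c\alpha)>B$ for small $\alpha$. Otherwise \eqref{eq:p1} would hold in $\Omega_{-c\alpha}$. The $X_j$-characteristic issued from a maximum point of $E$ stays in this region up to time $4\alpha/a$. Along it, \eqref{eq:twosided} would give
\[
E\ge\frac1\alpha-CB+\frac a2\int_0^tE^2\,dt',
\]
which cannot hold up to that time. By continuity, we can fix $\zeta$ with $\mathcal I(\zeta)=B$.

\emph{Step 3.} We describe the solution at time $t_1$ on $[x_0,L/4]$, where $x_0=\zeta+v_Nt_1$. Since $t_1/\alpha\to\infty$, every $X_i$-characteristic with $i<N$ that meets $\Sigma\cap\Omega_\zeta$ has left $\Omega_\zeta$ by time $t_1$. Therefore \eqref{eq:p3} gives, on this segment,
\[
\|r_i\|_{L^1}\le C\quad(i\ne j,N),\qquad \|r_N-\gamma_N\beta\|_{L^1}\le C .
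\]
Here $\beta$ is the integral of $\mathbf 1_\Sigma|E|^3$ along the $X_N$-characteristics. It is nonnegative, has integral $B$, and is supported in $[x_0,x_0+\eps-\zeta]$, an interval of length $O(\alpha)$.

The $X_j$-characteristics that reach the segment lie outside $\Sigma$. On them $|X_jg_j|\le C_B(1+|g_j|+|r|)$, so $\|g_j\|_{L^1}\le K+o(1)$ on the segment. By \eqref{eq:p2} and \eqref{eq:ahead}, we also have $\int E^2dx\le C$ there. We conclude that $\|g-\gamma_N\beta\,\be_N\|_{L^1}\le C$. Integrating the Poisson equation from $L/4$ and using $\gamma_N<0$, we get
\[
\Big|E(t_1,x)-|\gamma_N|\int_x^{L/4}\beta\Big|\le C,\qquad x_0\le x\le L/4 .
\]
The reduced unknowns $r$ associated with the node $N$ are bounded by $C$ in $L^1$ on the segment as well. For $B$ large and then $\alpha$ small, Proposition~\ref{prop:criterion} applies at time $t_1$ with $\Lambda=a_N|\gamma_N|B/2$. It gives $t^*\le t_1+3/\Lambda<\tau$, a contradiction.
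\end{proof}

\section{Generic blow-up}\label{sec:generic}

Fix $p\in C_c^\infty(-1,1)$ with $0\le p\le1=p(0)$ and $\|p'\|_{L^1}=2$. For small $\eps$, let $p_\eps(x)=p(x/\eps)$, regarded as a function on $\T$.

\begin{proposition}\label{prop:perturb}
Let $j$ be admissible, and let $g^\circ$ be a smooth solution with lifespan greater than $\tau$. Suppose that $a\delta>\nu+1/\tau$. Then there is $x_0\in\T$ such that, for all small $\eps$, the datum
\begin{equation}\label{eq:perturbed}
g^\circ(0,x)+\delta\,p_\eps'(x-x_0)\,\be_j
\end{equation}
has $t^*\le\tau$. If $j=N$, the same holds on an $L^1$-neighborhood of this datum.
\end{proposition}

\begin{proof}
Write $\xi=x-v_jt$ and set
\[
\mathcal G(t,\xi)=\exp\int_0^t\big(2aE^\circ(s,\xi+v_js)-\Gamma_{jj}\big)\,ds .
\]
Since $E^\circ$ has mean zero, Jensen's inequality shows that the mean of $\mathcal G(t,\cdot)$ is at least $e^{-\nu t}$. Moreover $\int_0^\tau e^{-\nu t}dt\ge(\nu+1/\tau)^{-1}$. Hence there are $x_0$ and $t_0<\tau$ with
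\[
a\delta\int_0^{t_0}\mathcal G(t,x_0)\,dt=1 .
\]
Let $e_0=\delta p_\eps(\cdot-x_0)$. The function
\[
e=\frac{e_0(\xi)\,\mathcal G(t,\xi)}{1-a\,e_0(\xi)\int_0^t\mathcal G(s,\xi)\,ds}
\]
solves $X_je=ae^2+(2aE^\circ-\Gamma_{jj})e$. Fix $t_1<t_0$. On $[0,t_1]$ and for small $\eps$, this function is nonnegative, bounded uniformly in $\eps$, and supported in the strip $|\xi-x_0|\le\eps$. Its value at $t=t_1$, $\xi=x_0$ does not depend on $\eps$ and tends to infinity as $t_1\to t_0$.

Let $g$ be the solution with datum \eqref{eq:perturbed}. It has the same $\rho_0$ and $J_0$ as $g^\circ$. Set $F=E-E^\circ-e$ and $z=r-r^\circ$. Initially $\|F\|_{L^\infty}+\|z\|_{L^1}=O(\eps)$. As long as $t\le t_1$ and $|F|\le1$, equations \eqref{eq:riccati} and \eqref{eq:r} give
\[
|X_jF|\le C(|F|+|z|),\qquad |X_iz_i|\le C(e+|F|+|z|),
\]
with $C$ depending on $g^\circ$, $\delta$ and $t_1$, but not on $\eps$. Let
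\[
W(t)=\|z(0)\|_{L^1}+\sum_{i\ne j}\int_0^t\|X_iz_i\|_{L^1}\,ds .
\]
Apply \eqref{eq:flux} over a bounded number of periods. It bounds both $\|z(t)\|_{L^1}$ and the integral of $|z|$ along any $X_j$-characteristic by $CW(t)$. Consequently,
\[
\|F(t)\|_{L^\infty}+W(t)\le C\eps+C\int_0^t\big(\|F\|_{L^\infty}+W\big)\,ds .
\]
By Gronwall's lemma and Lemma~\ref{lem:cauchy}, $g$ exists on $[0,t_1]$ for small $\eps$, with $\|F\|_{L^\infty}+\|z\|_{L^1}=O(\eps)$. Outside the strip, $g_j-g_j^\circ$ vanishes initially and
\[
|X_j(g_j-g_j^\circ)|\le C(|g_j-g_j^\circ|+|F|+|z|).
\]
It is therefore $O(\eps)$ in $L^1$ there.

It follows that there is $K$, depending only on $g^\circ$ on $[0,\tau]$, with the following property. Given $\alpha>0$, if $t_1$ is close enough to $t_0$ and then $\eps$ is small enough, $g(t_1)$ is a $(K,\alpha)$-pulse. Proposition~\ref{prop:pulse}, with $\tau-t_0$ in place of $\tau$, gives $t^*\le\tau$. The assertion for $j=N$ follows from the same proposition and the continuity of the flow up to time $t_1$.
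\end{proof}

\begin{theorem}[Generic blow-up]\label{thm:generic}
Let $N\ge1$ and $L>0$. Equip $L^1(\T;V_N)$ with the norm of $L^1(dx\,dv)$.
\begin{enumerate}
\item[(i)] If $\nu=0$, the solution of \eqref{eq:scheme} blows up in finite time for all data in a dense open subset of $L^1(\T;V_N)$.
\item[(ii)] There is an absolute constant $C_*$ such that, for all $\nu\ge0$, $\tau>0$ and $f^0\in L^1(\T;V_N)$, some smooth datum $\tilde f^0$ satisfies
\[
t^*(\tilde f^0)\le\tau,\qquad
\|\tilde f^0-f^0\|_{L^1(dx\,dv)}\le C_*\Big(\nu+\frac1\tau\Big)\log(N+1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The perturbation in \eqref{eq:perturbed} has norm $2\delta\,\|\ell_jM/w_j\|_{L^1(\R)}$, whatever the value of $\eps$.

(i) We show that every nonempty open set $\mathcal O$ contains a nonempty open set on which $t^*<\infty$. This is clear if no datum in $\mathcal O$ has a global solution. Otherwise, take such a datum. Choose $\delta>0$ small and then $\tau>1/(a_N\delta)$. By Lemma~\ref{lem:cauchy}, there are smooth data arbitrarily close to it with lifespan greater than $\tau$. Proposition~\ref{prop:perturb} with $j=N$ provides the open set.

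(ii) By density, we may assume that $f^0$ is smooth. We may also assume that its lifespan exceeds $\tau$. Lemma~\ref{lem:lebesgue} gives an admissible node with $a_j^{-1}\|\ell_jM/w_j\|_{L^1}\le C\log(N+1)$, where $C$ is absolute. Apply Proposition~\ref{prop:perturb} with $\delta=2(\nu+1/\tau)/a_j$.
\end{proof}

\begin{Remark}[Other linear closures]\label{rem:closures}
Replace $u_{N+1}=0$ in the first $N+1$ moment equations by $\int Qf\,dv=0$, where $Q$ is any fixed polynomial of degree $N+1$ with simple real zeros. This describes all strictly hyperbolic linear closures with constant coefficients. The nodal form \eqref{eq:nodal}, with $\Gamma=0$, holds with the zeros of $Q$ as nodes. So does \eqref{eq:sums}, and $D_{NN}=\sum_{k<N}(v_N-v_k)^{-1}>0$. The proof of Theorem~\ref{thm:generic}(i) uses no other property of the nodes, since the values of the $\gamma_i$ play no role when $j=N$. Generic blow-up in $L^1(\T;\R^{N+1})$ therefore holds for all these closures.
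\end{Remark}

\section{Blow-up near the Maxwellian}\label{sec:maxwellian}

In this section $\nu=0$ and $j=N$, and $\|\cdot\|$ is the norm of $L^2(\T)$. The Maxwellian corresponds to $g=w$, and $(Dw)_i=v_iw_i$. The fastest component is thus coupled to the field through the exponentially small number $v_Nw_N$. We remove this coupling by a small change of equilibrium. A pulse of fixed width then blows up however small its amplitude is.

\subsection{A modified equilibrium}

Every constant vector is a stationary solution. Define
\begin{equation}\label{eq:gbar}
\bar g_i=w_i-v_Nw_N\int_{-v_N}^{v_N}\ell_i\,dv,\qquad b=D\bar g .
\end{equation}
Since $\sum_kD_{ik}\ell_k=\ell_i'$, $v_0=-v_N$ and $w_0=w_N$, we have
\[
b_0=b_N=0,\qquad b_i=v_iw_i\quad(0<i<N).
\]
By the symmetry of the nodes,
\[
\kappa:=\sum_{0<i<N}\frac{b_i}{v_N-v_i}=\sum_{0<i<N}\frac{b_i}{v_0-v_i}=\sum_{0<i<N}\frac{v_i^2w_i}{v_N^2-v_i^2}.
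\]
Equation \eqref{eq:diag} gives $v_N-|v_i|\ge2/v_N$ for $0<i<N$. Hence $v_N^2-v_i^2\ge2$ and $(v_N^2-v_i^2)^{-1}\le v_N^{-2}(1+v_i^2/2)$. For $N\ge2$ this yields $0\le\kappa\le5/(2v_N^2)$. Since $v_N\sim2\sqrt N$ \cite[Section~6.32]{szego}, we may take $N$ so large that
\begin{equation}\label{eq:nonres}
\kappa<(2\pi/L)^2 .
\end{equation}
The operator $\partial_x^2+\kappa$ is then invertible on functions of mean zero.

For $y\in L^2(\T;\R^{N+1})$, subtract from $\sum_iy_i$ its mean, and let $\mathcal E[y]$ be the primitive of the result that has mean zero.

\begin{lemma}[Linear stability]\label{lem:linear}
Under \eqref{eq:nonres}, the solutions of $X_iy_i=b_i\,\mathcal E[y]$ satisfy $\|y(t)\|\le C\|y(0)\|$ for all $t$.
\end{lemma}
\begin{proof}
Constant vectors are solutions. For $k\in\{0,N\}$ and $\Phi\in H^2(\T)$ of mean zero, so is the travelling wave
\[
y_k=(\Phi''+\kappa\Phi)(x-v_kt),\qquad y_{N-k}=0,\qquad
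y_i=\frac{b_i}{v_i-v_k}\Phi(x-v_kt)\quad(0<i<N),
\]
for which $\mathcal E[y]=\Phi'$. Subtracting a constant and two such waves, all of norm at most $C\|y(0)\|$, we reduce to the case $y_0=y_N=0$. In that case $\sum_i\|y_i\|^2/w_i+\|\mathcal E[y]\|^2$ is conserved.
\end{proof}

\subsection{Nonlinear instability}

\begin{proposition}\label{prop:small}
Assume \eqref{eq:nonres}. There is a real trigonometric polynomial $q$ of mean zero such that, for every $\delta\in(0,1]$, the datum $\bar g+\delta q\,\be_N$ satisfies
\[
\frac2{v_N\delta}\le t^*\le\frac8{v_N\delta}.
\]
\end{proposition}

\begin{proof}
Let $\Lambda\ge3$ be large and then $\eps$ small, both independent of $\delta$. Choose $q$ with $\|q-p_\eps'\|\le\sqrt\eps$.

\emph{Step 1: decomposition of the solution.}
Given the solution $g$ and its field $E$, define $e$ by
\[
X_Ne=a\,e\,(2E-e),\qquad e(0)=\delta p_\eps .
\]
This logistic equation has a nonnegative solution on $[0,t^*)$. It is supported in the strip $\Sigma=\{|x-v_Nt|\le\eps\}$ of $[0,t^*)\times\T$. Set
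\[
F=E-e,\qquad S=\tfrac12e^2+eF,\qquad \chi_N=-\sum_{i<N}\chi_i,
\]
so that $X_Ne=2aS$. Define the remainder $y$ by
\[
g=\bar g+\partial_xe\,\be_N+S\chi+y .
\]
The Poisson equation gives $\partial_xF=\sum_ky_k$. Hence $F=\mathcal E[y]-\langle e\rangle$, where $\langle e\rangle$ is the mean of $e$. From \eqref{eq:XE} and $\sum_k(v_N-v_k)\chi_k=2a$, we obtain
\[
X_iF=\sum_k(v_i-v_k)y_k,\qquad
X_iS=E\big(2aS+(v_i-v_N)\partial_xe\big)+e\,X_iF .
\]
We also have $X_N\partial_xe=2a(E\,\partial_xe+e\sum_ky_k)$. When these identities are inserted in \eqref{eq:nodal}, all terms containing $\partial_xe$ cancel. What remains is
\begin{equation}\label{eq:y}
X_iy_i=b_iE+F\,(Dy)_i+e\,(Hy)_i+ES\,(D\chi-2a\chi)_i,
\end{equation}
where
\[
H_{ik}=D_{ik}-(v_i-v_k)\chi_i-2a\,\mathbf 1_{\{i=N\}} .
\]
The last column of $H$ vanishes. Thus $Hy$ involves only components that cross the strip.

\emph{Step 2: estimate of the remainder.}
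Let $m(t)=\max e(t,\cdot)$. Initially $m=\delta$ and $\|y\|\le C\sqrt\eps\,\delta$. Consider the maximal time interval on which
\begin{equation}\label{eq:boot2}
m\le\Lambda,\qquad \|y\|\le\eps^{1/3}m .
\end{equation}
In this step $C$ may depend on $\Lambda$, but not on $\eps$, $\delta$ or $t$. We have $|F|\le C\eps^{1/3}m$. Since $X_Ne=ae^2+2aFe$, it follows for small $\eps$ that
\begin{equation}\label{eq:m}
\tfrac23am^2\le m'\le\tfrac43am^2\quad\text{a.e.},\qquad \int_0^tm^2\,ds\le Cm(t).
\end{equation}
The second and fourth terms on the right of \eqref{eq:y} have norm at most $C\sqrt\eps\,m^2$. The whole right-hand side has norm at most $Cm$.

For the third term, let $k<N$ and let $\mathcal J$ be a time interval of length at most one. By Fubini's theorem, a free wave satisfies
\[
\int_{\mathcal J}\|\mathbf 1_\Sigma\,\phi(\cdot-v_kt)\|^2dt\le C\eps\|\phi\|^2 .
\]
Duhamel's formula then gives
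\[
\int_{\mathcal J}\|\mathbf 1_\Sigma\,y_k\|\,dt
\le C\sqrt\eps\,\sup_{\mathcal J}\big(\|y_k\|+\|X_ky_k\|\big)\le C\sqrt\eps\,\sup_{\mathcal J}m .
\]
By \eqref{eq:boot2} and \eqref{eq:m}, $m$ varies by a bounded factor on $\mathcal J$. Summing over consecutive intervals, we find
\[
\int_0^t\|e\,Hy\|\,ds\le C\sqrt\eps\Big(\int_0^tm^2ds+m(t)^2\Big)\le C\sqrt\eps\,m(t).
\]

The first term contains the forcing $b_ie$, which we remove by a change of unknown. Let $\Phi=(\partial_x^2+\kappa)^{-1}\partial_xe$, and set
\[
\tilde y_i=y_i-\frac{b_i}{v_i-v_N}\Phi\quad(i<N),\qquad \tilde y_N=y_N .
\]
Then $\mathcal E[\tilde y]=E-\partial_x\Phi$. Hence $X_i\tilde y_i-b_i\mathcal E[\tilde y]$ is the sum of the last three terms of \eqref{eq:y} and a constant multiple of $X_N\Phi$. Moreover
\[
\|\Phi\|\le C\|e\|\le C\sqrt\eps\,m,\qquad \|X_N\Phi\|\le C\|S\|\le C\sqrt\eps\,m^2 .
\]
Lemma~\ref{lem:linear} and Duhamel's formula now give $\|y(t)\|\le C\sqrt\eps\,m(t)$. For small $\eps$, this improves the second inequality of \eqref{eq:boot2}.

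The field is bounded under \eqref{eq:boot2}, so the solution exists up to a time $t_1$ at which $m=\Lambda$. By \eqref{eq:m},
\[
\frac1{2a\delta}\le\frac3{4a}\Big(\frac1\delta-\frac1\Lambda\Big)\le t_1\le\frac3{2a\delta}.
\]

\emph{Step 3: conclusion.}
For small $\eps$ we have $|F|\le1$ and $\|y\|\le1$ at time $t_1$. Also $r_i=\bar g_i+y_i-\chi_iF^2/2$ for $i<N$, and $g_N=\bar g_N+y_N$ outside $\Sigma$. These quantities are bounded in $L^1$ independently of $\Lambda$. Hence there is $K$, depending only on $N$ and $L$, such that $g(t_1)$ is a $(K,\alpha)$-pulse whenever $\Lambda\ge3+1/\alpha$ and $\eps$ is small enough. Take $\alpha$ from Proposition~\ref{prop:pulse} with $\tau=1/(2a)$. Then $t_1\le t^*\le2/(a\delta)$, and $a=v_N/4$.
\end{proof}

\subsection{Positive analytic data}

It remains to realize these nodal values as the moments of a positive function. We correct $M$ by a factor $1+\theta$ with $\theta\in V_N$. The moment conditions are then a linear system whose matrix is the Gram matrix of the $\psi_n$. Solving it costs a factor $3^{N/2}$, while the Hermite coefficients of $\bar g-w$ have size at most $e^{-N+o(N)}$. The construction works because $\sqrt3<e$.

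\begin{theorem}[Blow-up near the Maxwellian]\label{thm:maxwellian}
Let $\nu=0$ and $L>0$. For every sufficiently large $N$, there are $\theta_0,\theta_1\in V_N$, a real trigonometric polynomial $q$ and $\delta_0>0$ with the following properties. For $0<\delta\le\delta_0$, the function
\[
f^\delta(x,v)=M(v)\big(1+\theta_0(v)+\delta\,q(x)\,\theta_1(v)\big)
\]
is positive on $\T\times\R$ and satisfies
\begin{equation}\label{eq:close}
\sup_{|\operatorname{Im}x|\le1,\ |\operatorname{Im}v|\le1}\Big|\frac{f^\delta(x,v)}{M(v)}-1\Big|\le\Big(\frac23\Big)^N .
\end{equation}
The solution of \eqref{eq:scheme} with datum $\Pi_Nf^\delta$ blows up, at a time between $2/(v_N\delta)$ and $8/(v_N\delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:gbar} and $h_{n+1}'=\sqrt{n+1}\,h_n$, the Hermite coefficients of $\bar g-w$ are
\[
u_n=-\frac{v_Nw_N}{\sqrt{n+1}}\big(h_{n+1}(v_N)-h_{n+1}(-v_N)\big),\qquad0\le n\le N .
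\]
We have $h_{N+1}(v_N)=0$, and $\sum_{n\le N}h_n(v_N)^2=1/w_N$ by \eqref{eq:cd}. Hence $\sum u_n^2\le4v_N^2w_N$. Gauss quadrature underestimates the integral of $e^{sv}$, whose derivatives of even order are positive. Thus $w_Ne^{sv_N}\le e^{s^2/2}$, and the choice $s=v_N$ gives
\[
w_N\le e^{-v_N^2/2}=e^{-2N+o(N)} .
\]

Lemma~\ref{lem:gram} provides $\theta_0\in V_N$ such that $\Pi_N(M\theta_0)$ has nodal values $\bar g-w$ and
\[
\sup_{|\operatorname{Im}v|\le1}|\theta_0|\le\big(\sqrt3/e\big)^{N+o(N)} .
\]
Since $\sqrt3/e<2/3$, this is at most $\frac12(2/3)^N$ for large $N$. The same lemma provides $\theta_1\in V_N$ such that $\Pi_N(M\theta_1)$ has nodal values $\be_N$. Take $q$ from Proposition~\ref{prop:small}, and choose $\delta_0\le1$ so small that \eqref{eq:close} holds. Positivity follows from \eqref{eq:close}. The nodal values of $\Pi_Nf^\delta$ are $\bar g+\delta q\,\be_N$, so Proposition~\ref{prop:small} gives the lifespan.
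\end{proof}

\begin{Remark}
By \eqref{eq:close}, the Fourier transform of $f^\delta-M$ at the frequencies $(k,\omega)$ is at most $C(2/3)^Ne^{-|k|-|\omega|}$. Also $\iint|f^\delta-M|e^{|v|}\,dx\,dv\le C(2/3)^N$. Here $C$ depends only on $L$. Mouhot and Villani \cite[Theorem~2.6]{mv} prove that nonnegative data sufficiently close to the Maxwellian in these two norms have global solutions with exponentially decaying field. For large $N$, the exact solution of \eqref{eq:vp} with datum $f^\delta$ is therefore Landau damped, while its approximation blows up.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

The classical AW Hermite discretization in velocity, with a fixed weight, is not globally well posed for any $N\ge1$. Without collisions, blow-up is generic in $L^1$, and for large $N$ it occurs exponentially close to the Maxwellian on which the basis is built. The cause is the positive diagonal entry $D_{NN}$ of the acceleration matrix. It is present in every strictly hyperbolic linear moment closure with constant coefficients. Artificial collisions add only a linear damping term to the resulting Riccati equation, whereas the Galerkin formulation removes the entry.

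Two questions remain open. We do not know whether a single positive analytic datum can produce blow-up for infinitely many $N$. We also do not prove finite-time blow-up at a fixed spatial resolution; Appendix~\ref{app:fourier} shows only that no bound can be uniform in that resolution.

\appendix

\section{Technical lemmas}\label{app:technical}

\subsection{Cubic coefficient}

\begin{lemma}\label{lem:gamma}
The coefficient $\gamma_i$ of $E^3$ in \eqref{eq:r} is given by \eqref{eq:gamma}.
\end{lemma}
\begin{proof}
We have $2\gamma_i=\sum_{k\ne j}\chi_kP(v_k)$, where $P(v)=\ell_i'(v)-(v_i-v)\chi_i$. This polynomial vanishes at $v_j$. Differentiating at $v_j$ the Lagrange formula for $P(v)/(v-v_j)$ gives
\[
\tfrac12P''(v_j)=\sum_{k\ne j}\chi_kP(v_k)+D_{jj}P'(v_j).
\]
Hence $4\gamma_i=\ell_i'''(v_j)-v_j\big(\ell_i''(v_j)+\chi_i\big)$.

Let $d=v_i-v_j$. The polynomial $Y=(v-v_i)\ell_i$ is a multiple of $h_{N+1}$. At $v_j$ it satisfies $Y'=-dD_{ij}$, $Y''=v_jY'$ and $Y'''=(v_j^2-N)Y'$. It follows that
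\[
\ell_i''(v_j)=\Big(v_j+\frac2d\Big)D_{ij},\qquad
\ell_i'''(v_j)=\Big(v_j^2-N+\frac{3v_j}d+\frac6{d^2}\Big)D_{ij}.
\]
Since $\chi_i=D_{ij}/d$, we obtain $4\gamma_i=(6/d^2-N)D_{ij}$.
\end{proof}

\subsection{Nodes in the bulk region}

\begin{lemma}\label{lem:lebesgue}
For every $N\ge1$ there is an admissible node $j$ with
\[
a_j^{-1}\|\ell_jM/w_j\|_{L^1(\R)}\le C\log(N+1),
\]
where $C$ is absolute.
\end{lemma}
\begin{proof}
For $N$ below any fixed bound, take $j=N$. For large $N$, the spacing of the nodes on bounded sets tends to zero, so there is an admissible $j$ with $1\le v_j\le2$. We use the Plancherel--Rotach bound \cite[Theorem~8.22.9]{szego}
\[
|h_n(v)|\le C(n+1)^{-1/4}e^{v^2/4},\qquad |v|\le\max(3,\sqrt n).
\]
The two expressions in \eqref{eq:cd} give
\[
\frac{|\ell_j(v)|}{w_j}\le C\sqrt N\quad(|v|\le3),\qquad
\frac{|\ell_j(v)|}{w_j}\le\frac{Ce^{v^2/4}}{|v-v_j|}\quad(|v|\le\sqrt N).
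\]
The region $|v|\le\sqrt N$ thus contributes $O(\log N)$ to the norm. Since $\int(\ell_j/w_j)^2M\,dv=1/w_j\le C\sqrt N$, the Cauchy--Schwarz inequality bounds the remaining part by $CN^{1/4}e^{-N/4}$.
\end{proof}

\subsection{Gram matrix estimate}

\begin{lemma}\label{lem:gram}
For every $u\in\R^{N+1}$ there is $\theta\in V_N$ such that $\int\theta\,h_nM\,dv=u_n$ for $0\le n\le N$ and
\[
\sup_{|\operatorname{Im}v|\le1}|\theta(v)|\le e^{C\sqrt N}\,3^{N/2}\Big(\sum_nu_n^2\Big)^{1/2},
\]
where $C$ is absolute.
\end{lemma}
\begin{proof}
Let $A=\big(\int\psi_n\psi_m\,dv\big)_{0\le n,m\le N}$. The moment conditions determine $\theta$, and $\|\theta\|_{L^2(\R)}^2=\sqrt{2\pi}\,u^\top A^{-1}u$. The Cholesky factorization of \cite[Section~3]{daigram} gives
\[
A^{-1}=Z\operatorname{diag}(2^{n+1/2})Z^\top,\qquad
Z_{n-2k,n}=\frac1{4^kk!}\sqrt{\frac{n!}{(n-2k)!}},
\]
the other entries of $Z$ being zero. As in \cite{daigram}, we bound $A^{-1}$ by its trace. Since $\binom{2k}k\le4^k$,
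\[
\operatorname{tr}A^{-1}=\sum_{n=0}^N2^{n+1/2}\sum_k\binom n{2k}\binom{2k}k16^{-k}
\le\sum_{n=0}^N2^{n+1/2}\Big(\frac32\Big)^n\le3^{N+1}.
\]
The space $V_N$ is spanned by the first $N+1$ eigenfunctions of $-\partial_v^2+v^2$. Hence $\|\theta'\|_{L^2}^2\le(2N+1)\|\theta\|_{L^2}^2$, and $\theta'\in V_{N+1}$. Iterating and using $\|\phi\|_{L^\infty}^2\le\|\phi\|_{L^2}\|\phi'\|_{L^2}$, we get
\[
\|\theta^{(k)}\|_{L^\infty(\R)}\le(2N+2k+1)^{(k+1)/2}\|\theta\|_{L^2}.
\]
Finally $\sum_k(2N+2k+1)^{(k+1)/2}/k!\le e^{C\sqrt N}$, as one sees by splitting the sum at $k=N$. Taylor's formula completes the proof.
\end{proof}

\section{Application to the Fourier--Hermite method}\label{app:fourier}

Let $\mathcal P$ be the orthogonal projection onto trigonometric polynomials of degree at most $N_x$. The Fourier--Hermite method applies $\mathcal P$ to the datum and to the nonlinear term of \eqref{eq:scheme}. Denote its solution by $f_{N,N_x}$ and its field by $E_{N,N_x}$.

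\begin{proposition}
Take a smooth datum for which \eqref{eq:scheme} has a finite lifespan $t^*$. Then, as $N_x\to\infty$ with $N$ fixed,
\[
\sup_{t<t^*}\|f_{N,N_x}(t)\|_{L^1(dx\,dv)}\to\infty,\qquad
\sup_{t<t^*}\|E_{N,N_x}(t)\|_{L^\infty}\to\infty,
\]
the suprema being taken over the times at which $f_{N,N_x}$ exists.
\end{proposition}
\begin{proof}
Free transport is unitary on $L^2$ and commutes with $\mathcal P$. The right-hand side of \eqref{eq:nodal} is Lipschitz on bounded subsets of $L^2$. Fix $\tau<t^*$, and let $\mathcal R(t)$ be the $L^2$ norm of $f_{N,N_x}-\mathcal Pf_N$. As long as $t\le\tau$ and $\mathcal R\le1$,
\[
\mathcal R(t)\le C_\tau\int_0^t\big(\mathcal R+\|f_N-\mathcal Pf_N\|_{L^2}\big)\,ds .
\]
By Gronwall's lemma, $f_{N,N_x}\to f_N$ in $C([0,\tau];L^2)$, and the fields converge uniformly. Let $\tau\to t^*$ and apply Lemma~\ref{lem:cauchy}.
\end{proof}

In particular, for the positive analytic data of Theorem~\ref{thm:maxwellian}, refining the spatial discretization makes the computed field arbitrarily large on a fixed time interval.

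\end{document}
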